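\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bp}{{\bf p}}
\newcommand{\tx}{\widetilde{\bf x}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\hh}{{\rm H}}
\DeclareMathOperator{\sep}{sep}

\title{A short proof of the convergence bounds for\\ harmonic Ritz vectors and harmonic Ritz values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
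\maketitle

\begin{abstract}
We consider the harmonic Rayleigh--Ritz approximation of an eigenpair $(\lambda,\bx)$ of a general matrix $A$ from a subspace $\K$, with a target $\tau$ that is not an eigenvalue of $A$. In [G.~Wu, {\em On the convergence of harmonic Ritz vectors and harmonic Ritz values}, arXiv:1603.01785], the errors were bounded in terms of $\sin\angle(\bx,\K)$ and the condition number of $A-\tau I$. For the vector, this requires $1/(\lambda-\tau)$ to be separated from the reciprocals of the other shifted harmonic Ritz values. The two bounds were obtained by separate arguments, each combining angle inequalities with theorems on the standard Rayleigh--Ritz method. We derive both, with no loss in the constants, from one orthogonal expansion of $(A-\tau I)\bx$. The bound on the vector is the norm of the resulting error formula, and the bound on the value comes from the same expansion with the harmonic Ritz vector replaced by zero. The proof uses only elementary linear algebra. We also give a bound on the value that does not need Wu's nondegeneracy condition.
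\end{abstract}

\noindent{\bf Key words.} Harmonic Rayleigh--Ritz method, harmonic Ritz vector, harmonic Ritz value, a priori bound.

\noindent{\bf AMS subject classification.} 65F15.

\section{Introduction}

A few eigenpairs of a large matrix $A\in\mathbb{C}^{n\times n}$ are usually computed by projection onto a search subspace $\K$ of small dimension $m\geq1$ \cite{Saad,Stewart}. The standard Rayleigh--Ritz method takes a vector in $\K$ whose residual is orthogonal to $\K$. For eigenvalues near a target $\tau$ inside the spectrum, one prefers the harmonic method \cite{Morgan,Paige}. It computes a {\it harmonic Ritz value} $\tl$ and a nonzero {\it harmonic Ritz vector} $\tx$ from the conditions
\begin{equation}\label{PG}
\tx\in\K,\qquad A\tx-\tl\tx\ \perp\ (A-\tau I)\K .
\end{equation}
The basic question is whether $(\tl,\tx)$ tends to a desired eigenpair $(\lambda,\bx)$ as $\angle(\bx,\K)\rightarrow0$.

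The answers of Chen and Jia \cite{Chen} and of Jia \cite{Jia} involve the inverse of the compression of $A-\tau I$ to $\K$, which need not exist. Vecharynski \cite{Vec} replaced this quantity by the condition number of $A-\tau I$ for Hermitian $A$. Wu \cite{Wu} did so for general $A$, and he treated the harmonic Ritz values as well.

In this paper, we give a short and self-contained proof of Wu's theorems. We expand $(A-\tau I)\bx$ along $(A-\tau I)\tx$, the rest of $(A-\tau I)\K$, and the orthogonal complement of that subspace. Applying $(A-\tau I)^{-1}$ gives an exact formula for the error of $\tx$, and the bound on the vector follows by taking norms. The argument never uses $\tx\neq{\bf 0}$. With the zero vector in place of $\tx$, it gives the bound on the value.

We assume throughout that $A\bx=\lambda\bx$, $\|\bx\|=1$, and that $\tau$ is not an eigenvalue of $A$. The eigenvalue $\lambda$ need not be the one nearest to $\tau$, and it need not be simple except in Remark \ref{refined}. The symbol $\|\cdot\|$ denotes the 2-norm, and the superscript $\hh$ the conjugate transpose. Angles lie in $[0,\pi/2]$, and the sine of the angle between $\bx$ and a subspace is the distance from $\bx$ to that subspace. We write
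$$
S=A-\tau I,\qquad \theta=\frac{1}{\lambda-\tau},\qquad \kappa=\|S\|\,\|S^{-1}\|,\qquad \epsilon=\sin\angle(\bx,\K),
$$
so that $\bx=\theta S\bx$ and $\|S\|^{-1}\leq|\theta|\leq\|S^{-1}\|$. Let $P$ be the orthogonal projector onto $\Q=S\K$, let the columns of $W$ be an orthonormal basis of $\Q$, and put
$$
D=W^\hh S^{-1}W,\qquad \gamma=\|PS^{-1}(I-P)\|\leq\|S^{-1}\| .
$$
Finally, $\sep(\theta,G)=\min_{\|\bu\|=1}\|(G-\theta I)\bu\|$ for a square matrix $G$. This is $+\infty$ if $G$ is empty.

\section{Some related results}

The model for all the bounds on vectors is Saad's theorem for Hermitian matrices \cite[Theorem 4.6]{Saad}, which Stewart \cite{Stewart1} extended to general matrices. It bounds the sine of the angle between $\bx$ and a standard Ritz vector by $\epsilon$ times a factor that depends on the separation of $\lambda$ from the other Ritz values. For standard Ritz values, Jia and Stewart \cite{JS} showed that $\lambda$ is an eigenvalue of a small perturbation of the projected matrix, and then applied Elsner's theorem \cite{Els}. Recent work analyzes randomized extraction methods \cite{GPS,Shao}, which we do not consider here.

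The harmonic method is the standard method for $S^{-1}$ on $\Q$ \cite{Morgan}. Vecharynski \cite[Theorem 3]{Vec} used this fact to carry Saad's theorem over to harmonic Ritz vectors. The following is Wu's generalization.

\begin{theorem}[{\cite[Theorem 3.2]{Wu}}]\label{ThmVec}
Let $\tx$ be a harmonic Ritz vector, let the columns of $U$ be an orthonormal basis of the orthogonal complement of $S\tx$ in $\Q$, and let $G=U^\hh S^{-1}U$. If $\sep(\theta,G)>0$, then
\begin{equation}\label{vec}
\sin\angle(\bx,\tx)\leq\kappa\sqrt{1+\frac{\gamma^2}{\sep(\theta,G)^2}}\;\sin\angle(\bx,\K).
\end{equation}
\end{theorem}

The proof in \cite{Wu} first establishes a two-sided inequality between $\sin\angle(\bx,\bu)$ and $\sin\angle(\bx,S\bu)$. One side is used to pass from $\K$ to $\Q$, Stewart's theorem is applied there, and the other side is used to return to $\K$.

To state the result on values, fix a unit vector $\by\in\K$ with $\angle(\bx,\by)=\angle(\bx,\K)$, and write
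\begin{equation}\label{yg}
\by=(\bx^\hh\by)\bx+\bg,\qquad \bg\perp\bx,\qquad \|\bg\|=\epsilon .
\end{equation}

\begin{theorem}[{\cite[Theorem 4.2 and Corollary 4.3]{Wu}}]\label{ThmVal}
Suppose that
$$
\omega=\Big|\,|\lambda-\tau|\cos\angle(\bx,\K)-|\bx^\hh A\bg|\,\Big|\neq0 .
$$
Then $\theta$ is an eigenvalue of $D+F$ for some $F$ with $\|F\|\leq\kappa\epsilon/\omega$. For normal $A$, this bound equals $\kappa\tan\angle(\bx,\K)/|\lambda-\tau|$. Moreover, $D$ has an eigenvalue $\nu$ with
\begin{equation}\label{valWu}
|\theta-\nu|\leq\big(2\|S^{-1}\|+\|F\|\big)^{1-\frac1m}\|F\|^{\frac1m}.
\end{equation}
\end{theorem}

Here $\nu=1/(\tl-\tau)$ for a harmonic Ritz value $\tl$, which is assumed finite in \cite{Wu}. The term $|\bx^\hh A\bg|$ is written there as $\epsilon\cos\angle(\bw,\widehat\bz)\|\bw\|$, where $[\bx,\widehat X]$ is unitary, $\bw^\hh=\bx^\hh A\widehat X$ and $\widehat\bz=\widehat X^\hh\by$. The two expressions agree because $\bw^\hh\widehat\bz=\bx^\hh A\bg$ and $\|\widehat\bz\|=\epsilon$. Wu's proof uses a block triangular form of $S$, a second two-sided angle inequality and its version for subspaces, and the theorems of Jia--Stewart and Elsner.

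We use none of these auxiliary results, but we do borrow ideas from their proofs. Testing the eigenvalue equation against the complement of the approximate vector is the device of Saad and Stewart. The estimate of the distance from $S\bx$ to $\Q$ is, up to scaling, the one in \cite{Vec,Wu}. Perturbing the projected matrix by the residual of a trial vector is the idea of \cite{JS}, and estimating an eigenvalue through a determinant is the idea behind \cite{Els}. Our contribution is to work with the error vector itself, so that the two-sided angle inequalities are not needed, and to obtain both theorems from a single lemma.

\section{A direct proof of the bound on harmonic Ritz vectors}

Since $S\tx\in\Q$, the orthogonality condition in \eqref{PG} says that $S\tx=(\tl-\tau)P\tx$. As $S\tx\neq{\bf 0}$, we have $\tl\neq\tau$, and the condition becomes
\begin{equation}\label{harm}
P\tx=\nu S\tx,\qquad \nu=\frac{1}{\tl-\tau}.
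\end{equation}
As usual, a nonzero solution $\tx\in\K$ with $\nu=0$ is assigned an infinite harmonic Ritz value. The following lemma is the basis of both proofs.

\begin{lemma}\label{key}
Let $\bv$ be a harmonic Ritz vector or the zero vector. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $S\bv$ in $\Q$, let $G=U^\hh S^{-1}U$, and expand
$$
S\bx=\alpha S\bv+U\bz+\be,\qquad \be\perp\Q .
$$
Then
\begin{equation}\label{err}
\bx-\alpha\bv=S^{-1}(U\bz+\be),
\end{equation}
and
\begin{equation}\label{two}
\|\be\|\leq\|S\|\,\epsilon,\qquad \sep(\theta,G)\,\|\bz\|\leq\gamma\|\be\| .
\end{equation}
(If $U$ has no columns, then $\bz$ and the last inequality are absent.)
\end{lemma}

\begin{proof}
Applying $S^{-1}$ to the expansion gives \eqref{err}, and $\|\be\|=\min_{\bu\in\K}\|S(\bx-\bu)\|\leq\|S\|\epsilon$. By \eqref{harm}, $P\bv$ is a multiple of $S\bv$, so $U^\hh\bv=U^\hh P\bv={\bf 0}$. Also $U^\hh\bx=\theta U^\hh S\bx=\theta\bz$. Hence multiplying \eqref{err} by $U^\hh$ gives
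$$
(\theta I-G)\bz=U^\hh S^{-1}\be=U^\hh PS^{-1}(I-P)\be ,
$$
and the right-hand side has norm at most $\gamma\|\be\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmVec}]
Take $\bv=\tx$. By \eqref{err}, $U\bz\perp\be$, and \eqref{two},
\[
\sin\angle(\bx,\tx)\leq\|\bx-\alpha\tx\|\leq\|S^{-1}\|\sqrt{\|\bz\|^2+\|\be\|^2}
\leq\kappa\sqrt{1+\frac{\gamma^2}{\sep(\theta,G)^2}}\;\epsilon .\qedhere
\]
\end{proof}

\begin{rem}
For fixed $A$ and $\tau$ we have $\gamma\leq\|S^{-1}\|$ for every $\K$. Thus $\sin\angle(\bx,\tx)\rightarrow0$ as $\epsilon\rightarrow0$, provided that $\sep(\theta,G)$ stays bounded away from zero. The bound \eqref{vec} can be small only if $\kappa\epsilon\ll1$, which is the {\it uniform separation condition} of \cite{Wu}.
\end{rem}

\section{On the bounds for harmonic Ritz values}

Substituting $\tx=S^{-1}W\bp$ turns \eqref{harm} into $D\bp=\nu\bp$. The eigenvalues of $D$ are therefore exactly the numbers $1/(\tl-\tau)$. We put
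$$
\delta=\sep(\theta,D).
$$
If $\theta$ is an eigenvalue of $D+F$, then $\|F\|\geq\delta$. Equality holds for $F=(\theta I-D)\bp\bp^\hh$, where $\bp$ is a unit vector attaining the minimum that defines $\delta$. So the task is to bound $\delta$, and Lemma \ref{key} with $\bv={\bf 0}$ does this.

\begin{theorem}\label{back}
With $\by$ as in \eqref{yg}, we have
\begin{equation}\label{delta}
\delta\,|\bx^\hh S\by|\leq\kappa\epsilon .
\end{equation}
Moreover, every eigenvalue $\nu$ of $D$ nearest to $\theta$ satisfies
\begin{equation}\label{fwd}
|\theta-\nu|\leq\big(2\|S^{-1}\|\big)^{1-\frac1m}\,\delta^{\frac1m}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\bv={\bf 0}$ and $U=W$ in Lemma \ref{key}, so that $G=D$ and $S\bx=W\bz+\be$. Since $S\bx$ is a nonzero multiple of $\bx$, the second inequality in \eqref{two} reads
$$
\delta\cos\phi\leq\gamma\sin\phi,\qquad \phi=\angle(\bx,\Q).
$$
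It remains true when $\phi$ is increased to $\angle(\bx,S\by)$. Multiplying by $\|S\by\|$, and noting that $S\by-S\bg$ is a multiple of $\bx$, we get
$$
\delta\,|\bx^\hh S\by|\leq\gamma\|(I-\bx\bx^\hh)S\by\|\leq\gamma\|S\bg\|\leq\kappa\epsilon .
$$
Next, the smallest singular value of $D-\theta I$ is $\delta$, and the others are at most $\|D\|+|\theta|\leq2\|S^{-1}\|$. Hence $|\theta-\nu|^m\leq|\det(D-\theta I)|\leq\delta\,(2\|S^{-1}\|)^{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmVal}]
By \eqref{yg}, $\bx^\hh S\by=(\lambda-\tau)\bx^\hh\by+\bx^\hh A\bg$, so $|\bx^\hh S\by|\geq\omega$. Thus \eqref{delta} gives $\|F\|=\delta\leq\kappa\epsilon/\omega$ for the matrix $F$ constructed above. If $A$ is normal, then $\bx^\hh A\bg=\lambda\bx^\hh\bg=0$, so $\omega=|\lambda-\tau|\cos\angle(\bx,\K)$. Finally, \eqref{fwd} implies \eqref{valWu}.
\end{proof}

This completes the proof of both theorems. We add a bound that holds even if $\omega=0$, and that displays the role of the product $\kappa\epsilon$.

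\begin{cor}\label{conv}
For every $\K$, and for $\nu$ as in Theorem \ref{back},
\begin{equation}\label{free}
\delta\leq\frac{2\kappa\epsilon}{|\lambda-\tau|},\qquad |\theta-\nu|\leq2\|S^{-1}\|\,(\kappa\epsilon)^{\frac1m}.
\end{equation}
If $\rho=2|\lambda-\tau|\,\|S^{-1}\|(\kappa\epsilon)^{1/m}<1$, then $\tl=\tau+1/\nu$ is a finite harmonic Ritz value and
$$
|\tl-\lambda|\leq\frac{\rho}{1-\rho}\,|\lambda-\tau| .
$$
In particular, for fixed $A$ and $\tau$, this harmonic Ritz value tends to $\lambda$ as $\epsilon\rightarrow0$.
\end{cor}

\begin{proof}
Let $\bp=W^\hh S\by$, so that $\|\bp\|=\|S\by\|\geq\|S^{-1}\|^{-1}$. Since $(I-\theta S)\bx={\bf 0}$,
$$
\|(D-\theta I)\bp\|=\|W^\hh(I-\theta S)\bg\|\leq(1+|\theta|\,\|S\|)\epsilon\leq2|\theta|\,\|S\|\epsilon .
$$
This proves the first bound in \eqref{free}. The second follows from it by \eqref{fwd} and $|\theta|\leq\|S^{-1}\|$, and can be written as $|\theta-\nu|\leq\rho|\theta|$. If $\rho<1$, then $|\nu|\geq(1-\rho)|\theta|>0$, and $|\tl-\lambda|=|\theta-\nu|/|\theta\nu|$ gives the stated bound. As $m\leq n$, we have $\rho\rightarrow0$ when $\epsilon\rightarrow0$.
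\end{proof}

\begin{rem}\label{refined}
The consequence for refined harmonic Ritz vectors noted in \cite{Wu} follows by the residual argument of \cite{Jia,JS}. Let $\lambda$ be simple, let $\tl$ be as in Corollary \ref{conv}, and let $\bu$ minimize $\|(A-\tl I)\bu\|$ among the unit vectors of $\K$. The second smallest singular value $\sigma$ of $A-\lambda I$ is positive, and comparing $\bu$ with $\by$ gives
$$
\sigma\sin\angle(\bx,\bu)\leq\|(A-\lambda I)\bu\|\leq\|(A-\lambda I)\by\|+2|\tl-\lambda|\leq\|A-\lambda I\|\epsilon+2|\tl-\lambda| .
$$
For fixed $A$ and $\tau$, the right-hand side tends to zero with $\epsilon$.
\end{rem}

\section{Conclusion}

For a target $\tau$ outside the spectrum of $A$, Wu's bounds follow from the error formula \eqref{err} and the two inequalities \eqref{two}. The choice $\bv=\tx$ gives the bound on the harmonic Ritz vector, and the choice $\bv={\bf 0}$ gives the bound on the harmonic Ritz value. For fixed $A$ and $\tau$, the sufficient conditions for convergence are:
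\begin{itemize}
\item[(i)] for a suitable harmonic Ritz value, that $\angle(\bx,\K)\rightarrow0$;
\item[(ii)] for the corresponding refined vector, (i) and the simplicity of $\lambda$;
\item[(iii)] for a harmonic Ritz vector, (i) and a positive lower bound on $\sep(\theta,G)$.
\end{itemize}

\end{document}
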